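\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Gambling Between Distributions with a House Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler arrives at a casino with one distribution of wealth and would like to leave with another. The casino offers binary bets at all odds, but on average it keeps a fraction $c\in[0,1)$ of every stake. The gambler may randomize privately and may throw money away. How close can she get to her target, and how much must she put on the table? We answer both questions for every pair of distributions on $[0,\infty)$ with a single curve, the fixed point of a contraction. Its value at zero is the infimum of the achievable errors in total variation. For any larger error tolerance, the area between the curve and the tolerance, divided by $1-c$, is the infimum of the expected total stake.

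In a fair casino, with equal finite means, the criterion reduces to the Lorenz ordering, and we obtain the optimal expected stake for reaching any feasible target exactly. Cuff, Cover, Kumar and Zhao had found it for a fixed initial wealth and a two-point target. We also show that every positive house edge destroys the lattice structure of the ordering.
\end{abstract}

\section{Introduction}

What does it cost to reshape one's fortune? Cuff, Cover, Kumar and Zhao \cite{cckz} study this question in a fair casino. They first observe that one mean-one distribution can be gambled into another exactly when their Lorenz curves are ordered, which is a form of Strassen's theorem \cite{strassen}. Then, since a real casino earns in proportion to the money staked, they ask for the least expected total stake, or \emph{volume}. For a gambler who must go from $x$ to either $0$ or $1$, they find the value $-(1-x)\ln(1-x)$.

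In this paper we allow arbitrary initial and target distributions, and we put the house edge $c$ into the bets themselves. Let $F$ and $G$ be the initial and target distribution functions on $[0,\infty)$. There is exactly one bounded function $N$ with
\begin{equation}\label{eq:N}
N(z)=\sup_{w>z}\left(\frac1{w-z}\int_z^w\big[cN+(1-c)(F-G)\big]\right)^{+},\qquad z\ge0 .
\end{equation}
Suppose that binary bets are offered at all odds and that the gambler may randomize and discard money. Theorem~\ref{thm:main} says that she can finish within total variation distance $\theta$ of $G$ if $\theta>N(0)$, and cannot if $\theta<N(0)$. In the first case the infimum of the volume is
\[
\frac1{1-c}\int_0^\infty (N(z)-\theta)^+\,dz .
\]
Thus $N(0)=0$ takes the place of the Lorenz condition. For Lorenz-ordered distributions with the same finite mean in a fair casino, Theorem~\ref{thm:fair} shows that the formula also holds with no error at all. This solves the efficiency problem of \cite{cckz} for all feasible pairs in the casino offering all fair binary bets.

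\begin{example}\label{ex:uniform}
A gambler in a fair casino wants to turn \$1 into an amount uniform on $(0,2)$. Two systems of even-money bets are given in \cite{cckz}, with volumes $1$ and $1/2$. When all odds are available,
\[
N(z)=\begin{cases}\frac12\left(1-\sqrt{1-z}\right)^2,&0\le z\le1,\\ \left(1-z/2\right)^+,&z\ge1,\end{cases}
\]
and the optimal volume is $1/12+1/4=1/3$. The calculation is in Section~\ref{sec:examples}.
\end{example}

Several earlier results are close to ours. Our casino is the one that ``takes a cut'' in Dubins and Savage \cite{ds}. They show that the supremum of the probability of reaching $1$ from $x$ is $1-(1-x)^{1-c}$; see \cite{gcs} for a discounted version. This is the case of our feasibility statement in which both distributions are point masses. The device of small stakes at long odds comes from \cite{ds} and \cite{cckz}.

For $c=0$, the function $N$ is, up to reflection, the extremal chord slope with which Hobson and Pedersen \cite{hp}, extending Perkins \cite{perkins}, minimize the maximum of a continuous martingale with given initial and terminal laws. Our formula for the fair casino is a gambling counterpart of their theorem. The associated martingales, which drift and then jump once, appear in \cite{hk}. A different ordering with a loss parameter is studied in \cite{mstw}, and we compare it with ours in Section~\ref{sec:lattice}. To our knowledge, equation \eqref{eq:N} with $c>0$, the resulting feasibility criterion, and the general volume formula are new. The proofs below do not depend on these earlier results.

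\section{Vacancy Curve}

\subsection{Definition}

Fix $c\in[0,1)$ and put $\rho=1-c$. We identify a distribution on $[0,\infty)$ with its right-continuous distribution function. For a bounded Borel function $h$ on $[0,\infty)$, let
\[
Mh(z)\triangleq\sup_{w>z}\left(\frac1{w-z}\int_z^w h\right)^+ .
\]
This is a signed version of the one-sided Hardy--Littlewood maximal function. For bounded Borel $f$ and $n$, put $T_fn=M(cn+\rho f)$. At every point,
\begin{equation}\label{eq:contract}
T_fn\le T_fn'+c\,\esssup\,(n-n')^+ .
\end{equation}
So $T_f$ is monotone, and it is a contraction in the supremum norm on the bounded Borel functions. Let $N_f$ be its unique fixed point. The iterates of $T_f$ converge uniformly to $N_f$ from any starting function.

When $f=F-G$ we write $N=N_f$ and call it the \emph{vacancy curve} from $F$ to $G$. Our gambling system will fill the target distribution while sweeping downward through the levels of wealth. Informally, $N(z)$ is the target probability above $z$ that is still unfilled when the sweep arrives at $z$.

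For $c=0$ we have $N=M(F-G)$. Put $\Phi_F(w)=\int_{-\infty}^wF$. Then $N(0)=0$ if and only if $\Phi_F\le\Phi_G$. The convex conjugate of $\Phi_F$ is $L_F(u)=\int_0^uF^{-1}$, which is the Lorenz curve when the mean is one. Hence for $c=0$ the condition $N(0)=0$ is the same as $L_F\ge L_G$.

\subsection{Properties}

\begin{enumerate}
\item $N_f$ is non-negative and lower semicontinuous. If $n$ is bounded and $n\ge T_fn$, then $n\ge N_f$.
\item $|N_f-N_{f'}|\le\sup|f-f'|$.
\item If $|f_k|\le1$ and $f_k\to f$ almost everywhere, then $\liminf_k N_{f_k}\ge N_f$ everywhere.
\item If $f=F-G$, then $f\le Mf\le N\le1-G$.
\item If $f=F-G$ and $\tau\ge0$, then $T_f(N\vee\tau)\le N\vee\tau$, where $\vee$ denotes the maximum.
\end{enumerate}

\begin{proof}
For Property 1, $Mh$ is a supremum of the continuous functions $z\mapsto(s^{-1}\int_z^{z+s}h)^+$. If $n\ge T_fn$, the iterates starting from $n$ decrease to $N_f$.

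For Property 2, apply Property 1 to $n=N_{f'}+\sup|f-f'|$, and then exchange $f$ and $f'$.

For Property 3, the function $n=\liminf_kN_{f_k}$ takes values in $[0,1]$, and Fatou's lemma gives $n\ge T_fn$.

For Property 4, Lebesgue's differentiation theorem gives $N\ge cN+\rho f$, and thus $N\ge f$, almost everywhere. Therefore $N=T_fN\ge T_ff=Mf$ everywhere, and $Mf\ge f$ by right continuity. Since $f\le1-G$ and $1-G$ is non-increasing, $T_f(1-G)\le1-G$. Property 1 gives the upper bound.

Property 5 is a rising-sun argument in the manner of F.~Riesz. Fix $z<w$ and let $\lambda=N(z)\vee\tau$. The open set $\{N>\lambda\}\cap(z,w)$ is a disjoint union of intervals $(a,b)$, each with $N(a)\le\lambda$. On such an interval $c(N\vee\tau)+\rho f=cN+\rho f$, and the average of this function over $(a,b)$ is at most $N(a)\le\lambda$. On the rest of $(z,w)$, both $N\vee\tau$ and $f$ are at most $\lambda$. So the average of $c(N\vee\tau)+\rho f$ over $(z,w)$ is at most $\lambda$.
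\end{proof}

\section{Gambling with a House Edge}

\subsection{The casino}

In each round a gambler with wealth $x$ makes one of two moves.
\begin{itemize}
\item \emph{Bet.} She chooses $0\le a<x<b$ and stakes $x-a$. Her wealth becomes $b$ with probability $\rho(x-a)/(b-a)$, and $a$ otherwise.
\item \emph{Discard.} She chooses $0\le a\le x$, and her wealth becomes $a$. The stake is zero. Taking $a=x$ lets her wait or stop.
\end{itemize}
A \emph{system} chooses the moves measurably, using the past and private randomness (the ``air gambles'' of \cite{cckz}). Let $X_0\sim F$, let $X_k$ be the wealth after $k$ rounds, and let $S_k$ be the next stake. Given $X_0$, the wealth is a non-negative supermartingale, so it converges almost surely to a finite limit $X_\infty$.

The \emph{volume} of the system is $\E\sum_kS_k$. Its \emph{error} is $\sup_B|\Prob(X_\infty\in B)-\Prob(Y\in B)|$, where $Y\sim G$ and $B$ ranges over Borel sets. Let $V(\theta)$ be the infimum of the volume over systems with error at most $\theta$.

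\subsection{Feasibility and volume}

\begin{theorem}\label{thm:main}
Let $c\in[0,1)$, let $F$ and $G$ be any distributions on $[0,\infty)$, and let $N$ be the vacancy curve from $F$ to $G$. Then the infimum of the error over all systems is $N(0)$, and for every $\theta>N(0)$,
\begin{equation}\label{eq:main}
V(\theta)=\frac1{1-c}\int_0^\infty(N(z)-\theta)^+\,dz .
\end{equation}
Both infima are approached by systems that each use a bounded number of rounds. The inequality $\ge$ in \eqref{eq:main} holds for every $\theta\ge0$.
\end{theorem}

\begin{proof}
{\bf Converse:}
Take a system with error at most $\theta$. Let $A_k\le X_k\le B_k$ be the two outcomes of the move made from $X_k$, and let $P_k$ be the conditional probability of winning. For a discard, put $B_k=X_k$ and $P_k=0$. In both cases
\begin{equation}\label{eq:move}
P_k\le\rho,\qquad P_k(B_k-A_k)=\rho S_k\le\rho(X_k-A_k).
\end{equation}
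Think of a round as a descent from $X_k$ to $A_k$, possibly followed by a rise to $B_k$. The expected numbers of rises and descents through $z$ in the first $K$ rounds are
\[
n_K(z)=\sum_{k<K}\E\big[P_k\one_{A_k<z\le B_k}\big],\qquad
m_K(z)=\sum_{k<K}\Prob(A_k<z\le X_k).
\]
Their difference telescopes to $\Prob(X_K\ge z)-\Prob(X_0\ge z)$. With $f_K(z)=F(z)-\Prob(X_K\le z)$, we therefore have $n_K-m_K=f_K$ almost everywhere.

We claim that in each round, for $0\le z<w$,
\begin{equation}\label{eq:round}
P\,\big|(A,B]\cap(z,w]\big|-\rho\,\big|(A,X]\cap(z,w]\big|\le(w-z)P\,\one_{A<z\le B},
\end{equation}
where $|\cdot|$ is length and the index $k$ is omitted. If $A<z$, the first term alone is at most the right side. If $A\ge w$, both sides vanish. If $z\le A<w$, then by \eqref{eq:move} the first term is at most $\rho(X-A)$ and also at most $\rho(w-A)$, so the left side is at most zero.

Taking expectations in \eqref{eq:round} and summing over $k<K$ gives
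\[
(w-z)\,n_K(z)\ge\int_z^w(n_K-\rho m_K)=\int_z^w(cn_K+\rho f_K).
\]
Since $0\le n_K\le K$, Property 1 yields $n_K\ge N_{f_K}$.

As $K\to\infty$, $n_K$ increases to a limit $n$, and $f_K(z)$ converges almost everywhere to $f_\infty(z)=F(z)-\Prob(X_\infty\le z)$. The function $f_\infty$ is uniformly within $\theta$ of $F-G$. By Properties 3 and 2,
\[
n(z)\ge N_{f_\infty}(z)\ge(N(z)-\theta)^+\qquad\text{for all }z\ge0 .
\]
Because $A_k\ge0$, we have $n(0)=0$, and so $\theta\ge N(0)$. By \eqref{eq:move}, $\int_0^\infty n$ is $\rho$ times the volume. This proves both lower bounds.

\medskip
\noindent{\bf Achievability:}
We begin with distributions $F$ and $G$ supported on a grid $0=z_0<\dots<z_K$. Put $\Delta_l=z_{l+1}-z_l$ and $f_l=F(z_l)-G(z_l)$.

Picture a population of gamblers of total mass one. Dividing a group in given proportions corresponds to a private randomization by a single gambler. Everybody starts out \emph{active} and eventually \emph{retires}. The \emph{vacancy} of level $j$ is the mass that $G$ gives to $z_j$, less the mass that has retired there.

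Fix a threshold $\tau\ge0$. The \emph{sweep} runs through stages $k=K,K-1,\dots,1$, each with two steps.
\begin{enumerate}
\item Active gamblers at $z_k$ retire there until the level is full or none of them remain.
\item The remaining active gamblers at $z_k$ are assigned bets with outcomes $z_{k-1}$ and $z_j$, $j>k$, in such proportions that the winners fill the vacancies above $z_k$ from the lowest upward. Assignment ends when the gamblers run out, or when the total vacancy above $z_k$, net of the winners, is down to $\tau$. If that total is already at most $\tau$, nobody is assigned. Winners retire, losers are active at $z_{k-1}$, and unassigned gamblers discard down to $z_{k-1}$ and remain active.
\end{enumerate}
At stage $0$ all active gamblers have wealth zero, and they stop. All the masses involved are deterministic, so the sweep is a system with $K$ rounds.

Let $t_k$ be the total vacancy of the levels $j>k$ at the start of stage $k$. For $0\le l<K$, let $n_l$ be the total vacancy of the levels $j>l$ between the two steps of stage $l+1$.

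\begin{lemma}\label{lem:sweep}
The sweep has error $t_0$ and volume at most $\rho^{-1}\sum_l(n_l-\tau)^+\Delta_l$. Moreover, $n_l=t_l\vee t_{l+1}\le1-G(z_l)$, and whenever $t_k>\tau$ there is an index $j^*>k$ with
\begin{equation}\label{eq:grid}
t_k\,(z_{j^*}-z_k)=\sum_{l=k}^{j^*-1}(cn_l+\rho f_l)\Delta_l .
\end{equation}
\end{lemma}

\begin{proof}
No positive level is overfilled, and the final deficit of these levels is $t_0$. So the error is $t_0$.

The bound $n_l\le1-G(z_l)$ is clear. The difference $n_l-t_{l+1}$ is the vacancy of level $l+1$ after the first step of stage $l+1$. The difference $n_l-t_l$ is the mass of winners in the second step. Both are non-negative, and if the former is positive then nobody is left to bet. Hence $n_l=t_l\vee t_{l+1}$.

Let $\omega_{ij}$ be the mass that wins a bet with outcomes $z_i$ and $z_j$; this happens in stage $i+1$. The expected payout of a bet is $\rho$ times its stake. So $\rho$ times the volume equals
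\[
\sum_{i<j}\omega_{ij}(z_j-z_i)=\sum_l\Delta_l\sum_{i\le l<j}\omega_{ij}.
\]
The inner sum is $n_l$ minus the final vacancy of the levels above $l$. Suppose it is positive, and consider the last stage in which some level $j>l$ receives winners. At the end of that stage, the total vacancy above the level from which the bets were made is at least $\tau$. None of it lies below level $j$, because vacancies are filled from the lowest upward. So the final vacancy above level $l$ is at least $\tau$, and the inner sum is at most $n_l-\tau$. This proves the volume bound.

Let $m_l$ be the active mass at $z_{l+1}$ between the steps of stage $l+1$. At that moment the gamblers who started above $z_l$ are exactly those retired above $z_l$ and those active at $z_{l+1}$. Thus $1-F(z_l)=1-G(z_l)-n_l+m_l$, that is, $m_l=n_l-f_l$.

Now suppose $t_k>\tau$, and let $j^*$ be the lowest level above $k$ that is not full at the start of stage $k$. Vacancies never increase, so level $j^*$ was never full earlier, and $m_{j^*-1}=0$. Throughout each of the stages $j^*-1,\dots,k+1$, the vacancy above the current level was at least $t_k>\tau$. In those stages, therefore, every gambler remaining after the first step was assigned a bet, and its target level was at most $j^*$. Hence
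\[
\rho\,m_i\Delta_i=\sum_{i<j\le j^*}\omega_{ij}(z_j-z_i),\qquad k\le i<j^* .
\]
For $k\le l<j^*$, the vacancy above level $l$ at the start of stage $k$ is $t_k$. Consequently $n_l-t_k=\sum_{k\le i\le l<j\le j^*}\omega_{ij}$. Multiplying by $\Delta_l$ and summing, we get
\[
\sum_{l=k}^{j^*-1}(n_l-t_k)\Delta_l=\sum_{k\le i<j\le j^*}\omega_{ij}(z_j-z_i)=\rho\sum_{l=k}^{j^*-1}(n_l-f_l)\Delta_l ,
\]
which is \eqref{eq:grid}.
\end{proof}

Equation \eqref{eq:grid} is a discrete form of \eqref{eq:N}. To pass to the limit in the presence of atoms, we borrow the method of half-relaxed limits used by Barles and Souganidis \cite{bs}.

\begin{lemma}\label{lem:limit}
For $r=1,2,\dots$, let $F_r$ and $G_r$ be supported on a finite grid starting at $0$, with mesh tending to zero. Suppose that $F_r\to F$ and $G_r\to G$ weakly and that $G_r(0)=G(0)$. Fix $\tau\ge0$, and if $\tau=0$ assume that the grids lie in a common bounded interval. Then the errors $e_r$ and volumes $V_r$ of the sweeps from $F_r$ to $G_r$ satisfy
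\[
\limsup_r e_r\le N(0)\vee\tau,\qquad \limsup_r V_r\le\frac1\rho\int_0^\infty(N-\tau)^+,
\]
where $N$ is the vacancy curve from $F$ to $G$.
\end{lemma}

\begin{proof}
For the $r$th sweep, let $t^r$ and $n^r$ be the step functions equal to $t_l$ and $n_l$ on $[z_l,z_{l+1})$, and to zero from the last grid point on. Put $f^r=F_r-G_r$, $f=F-G$, and
\[
\bar t(z)=\limsup_{r\to\infty,\ y\to z}t^r(y).
\]
This function is upper semicontinuous, with values in $[0,1]$. Since $n_l=t_l\vee t_{l+1}$ and the mesh tends to zero, the same upper limit formed from $n^r$ also equals $\bar t(z)$.

Call $z$ \emph{good} if $z=0$ or $G$ is continuous at $z$. By weak convergence, monotonicity, and the assumption $G_r(0)=G(0)$, every good $z$ satisfies
\[
\limsup_{r\to\infty,\ y\to z}f^r(y)\le f(z).
\]

Suppose that $z$ is good and $\bar t(z)>N(z)\vee\tau$. Along a subsequence there are grid points $y_r\to z$ with $\tau<t^r(y_r)\to\bar t(z)$. By \eqref{eq:grid}, $t^r(y_r)$ is the average of $cn^r+\rho f^r$ over some interval $[y_r,w_r]$. We may assume that $w_r\to w\in[z,\infty]$.

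If $w=z$, then $\bar t(z)\le c\bar t(z)+\rho f(z)$. This gives $\bar t(z)\le f(z)\le N(z)$, a contradiction. If $w=\infty$, then the bound $cn^r+\rho f^r\le1-G_r$ and tightness of $(G_r)$ give $\bar t(z)\le0$, again a contradiction. So $z<w<\infty$, and the reverse Fatou lemma gives $\bar t(z)\le T_f\bar t(z)$.

Let $\delta=\esssup(\bar t-(N\vee\tau))^+$. By \eqref{eq:contract} and Property 5, we have shown that
\[
\bar t(z)\le (N(z)\vee\tau)+c\delta\qquad\text{at every good }z .
\]
All but countably many points are good, so $\delta\le c\delta$, and $\delta=0$. Thus $\bar t\le N\vee\tau$ at every good point.

At $z=0$ this is the bound on the errors. The functions $(n^r-\tau)^+$ are at most $(1-G_r-\tau)^+$, so they are uniformly bounded and vanish outside a common bounded interval. Lemma~\ref{lem:sweep} and the reverse Fatou lemma give the bound on the volumes.
\end{proof}

Now let $F$ and $G$ be arbitrary, and take $N(0)<\tau<\theta$. Use the grid $\{0,1/r,2/r,\dots,r\}$. With $Y\sim G$, let $F_r$ and $G_r$ be the distributions of
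\[
\min\{\lfloor rX_0\rfloor/r,\ r\}\qquad\text{and}\qquad Y_r=\min\{\lceil rY\rceil/r,\ r\}.
\]
They satisfy the hypotheses of Lemma~\ref{lem:limit}. The gambler discards down to $F_r$ and runs the sweep toward $G_r$. If she ends at $z_j>0$, she discards once more, down to a value drawn from the conditional distribution of $\min\{Y,r\}$ given $Y_r=z_j$.

This last step maps $G_r$ to the distribution of $\min\{Y,r\}$, and it does not increase total variation distance. So her error is at most $e_r+1-G(r)$, which is less than $\theta$ for large $r$. Her volume is $V_r$. It follows that $V(\theta)\le\rho^{-1}\int(N-\tau)^+$. The integral is finite by Property 4, and letting $\tau\uparrow\theta$ completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{example}\label{ex:goal}
Let $F$ and $G$ be the point masses at $x\in(0,1)$ and at $1$. Then
\[
N(z)=\min\left\{1,\left(\frac{1-x}{1-z}\right)^{\rho}\right\}\quad\text{for }z<1,\qquad N(z)=0\quad\text{for }z\ge1 .
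\]
Indeed, for this function $cN+\rho f$ is non-decreasing on $[0,1)$ and zero afterward, so for $z<1$ the best choice in \eqref{eq:N} is $w=1$. For $z<x$ the integral over $[z,1]$ is $(1-x)^\rho(1-z)^c$, as required. We get $N(0)=(1-x)^{1-c}$, the value found by Dubins and Savage \cite{ds}.
\end{example}

\subsection{Loss of the lattice}\label{sec:lattice}

Write $F\succeq_cG$ if $G$ can be reached from $F$ with arbitrarily small error. By Theorem~\ref{thm:main}, with $f=F-G$,
\begin{equation}\label{eq:order}
F\succeq_cG\iff N(0)=0\iff\int_0^w(cN+\rho f)\le0\ \text{ for all }w>0 .
\end{equation}
This is a partial order. It is transitive because Property 1 gives $N_{f+f'}\le N_f+N_{f'}$. It is antisymmetric because it implies $\Phi_F\le\Phi_G$, by Property 4.

Replacing $N$ by its lower bound $f^+$ in the last condition of \eqref{eq:order} gives $\int_0^wf^+\le\rho\int_0^wf^-$ for all $w$. This is the $(1+\rho)$-stochastic dominance of M\"uller, Scarsini, Tsetlin and Winkler \cite{mstw}, which is therefore necessary for $F\succeq_cG$. For $c>0$ it is not sufficient. In going from $x$ to $\{0,1\}$ it permits the success probability $\rho x/(1-cx)$, which exceeds $1-(1-x)^\rho$.

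The Lorenz ordering is a lattice \cite{cckz}. This property does not survive any house edge.

\begin{theorem}
For every $c\in(0,1)$, the distributions on $[0,\infty)$ do not form a lattice under $\succeq_c$. There are distributions $p_1,p_2,q_2,q_3$, each with at most two atoms, such that $p_i\succeq_cq_j$ for all $i,j$, but no distribution $H$ satisfies $p_i\succeq_cH\succeq_cq_j$ for all $i,j$.
\end{theorem}

\begin{proof}
Call a bounded, non-decreasing, absolutely continuous function $u$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\rho\,\frac{u(w)-u(z)}{w-z}\le u'(z)\qquad\text{for almost all $z$ and all }w>z .
\end{equation}
For a bet with $a<x<b$, this makes $(u(b)-u(y))(b-y)^{-\rho}$ non-increasing in $y\in[a,x]$. By Bernoulli's inequality,
\begin{equation}\label{eq:bern}
u(b)-u(x)\le\big(u(b)-u(a)\big)\Big(1-\frac{x-a}{b-a}\Big)^{\rho}\le\big(u(b)-u(a)\big)\Big(1-\rho\,\frac{x-a}{b-a}\Big).
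\end{equation}
So no move increases the expectation of $u$. Hence $F\succeq_cG$ implies $\int u\,dF\ge\int u\,dG$.

The function $u_b(y)=1-((1-y/b)^+)^\rho$ is strictly convex on $[0,b]$ and constant afterward. It is admissible, and for $z<b$ equality holds in \eqref{eq:adm} at $w=b$ only.

Let $p_1$ be the point mass at $1$, and let $p_2$ put mass $1/2$ on each of $0$ and $3$. For $b=2,3$, let $q_b$ put mass $u_b(1)$ on $b$ and the rest on $0$. Then $p_1\succeq_cq_b$, by rescaling Example~\ref{ex:goal} and discarding everything upon failure. Since $u_b(1)\le1/b\le1/2$, discards alone give $p_2\succeq_cq_b$.

Put $v=u_2+u_3$, which is admissible. For $z\in[0,1]$, the steepest chord of $v$ starting from $z$ ends in $[2,3]$. On the compact set of pairs $(z,w)\in[0,1]\times[2,3]$, inequality \eqref{eq:adm} is strict for $v$, because $w$ cannot equal both $2$ and $3$. It therefore holds there with a margin $\eta>0$. It follows that $\tilde v(y)=v(y)+\eta(1-y)^+$ is admissible.

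Suppose that $H$ exists. From $p_2\succeq_cH$ and Property 4 at $z=0$, we get $H(0)\ge1/2$. Using $p_1\succeq_cH$ and then $H\succeq_cq_b$,
\[
v(1)=\tilde v(1)\ge\int\tilde v\,dH\ge\int v\,dH+\frac\eta2\ge\int u_2\,dq_2+\int u_3\,dq_3+\frac\eta2=v(1)+\frac\eta2,
\]
a contradiction.
\end{proof}

For $c>0$, the last inequality in \eqref{eq:bern} is strict whenever $u(b)>u(a)$. So every bet made from a wealth below $1$ strictly lowers the expectation of $u_1$, and no system attains the error $N(0)$ in Example~\ref{ex:goal}. The strict inequality $\theta>N(0)$ in Theorem~\ref{thm:main} therefore cannot be dropped in general. For $c>0$ we do not classify the pairs for which the error $N(0)$ is attained.

\section{Efficiently gambling to an exact target}

\subsection{Optimal efficiency in a fair casino}

Now let $c=0$. In this casino the last bit of error can be removed at arbitrarily small cost.

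\begin{theorem}\label{thm:fair}
Let $c=0$, and let $F$ and $G$ be distributions on $[0,\infty)$ with the same finite mean and $L_F\ge L_G$. Then there are systems of fair binary bets, possibly infinitely long and with no money discarded, for which $X_0\sim F$ and $X_\infty\sim G$. The infimum of their volumes is
\[
V(0)=W(F,G)\triangleq\int_0^\infty\sup_{w>z}\left(\frac1{w-z}\int_z^w(F-G)\right)^+dz .
\]
\end{theorem}

\begin{proof}
{\bf Converse:} This is the lower bound of Theorem~\ref{thm:main} at $\theta=0$.

\medskip
\noindent{\bf Achievability:}
By Property 4, $W(F,G)$ is at most the common mean. A system that preserves the mean almost surely discards nothing, so we need only reach $G$ with volume close to $W(F,G)$. Recall that $\Phi_F\le\Phi_G$.

\emph{Step 1. If the positive part of the signed measure $dG-dF$ has finite support, then for every $\epsilon>0$, $G$ can be reached in a bounded number of rounds with volume at most $W(F,G)+\epsilon$.}

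Let the mass common to $dF$ and $dG$ retire at once. If any mass remains, normalize it. This multiplies $F-G$, $W$, and the volume by the same factor, so we may assume that $G$ has finite support. Let $R$ be the largest point of that support. Since the means agree,
\[
\E(X_0-R)^+=\Phi_F(R)-\Phi_G(R)\le0,
\]
so $F$ is supported on $[0,R]$.

Take grids from $0$ to $R$ that contain the support of $G$ and have mesh tending to zero. If $X_0$ is not on the grid, one fair bet moves it to one of its two grid neighbors, with stake at most the mesh. The resulting distribution $F_r$ satisfies $\Phi_{F_r}=\Phi_F$ at the grid points. Now run the sweep from $F_r$ to $G$ with $\tau=0$. If $t_0$ were positive, \eqref{eq:grid} would give
\[
0<t_0z_{j^*}=\Phi_{F_r}(z_{j^*})-\Phi_G(z_{j^*})\le0 .
\]
So the sweep ends exactly at $G$. Lemma~\ref{lem:limit} gives the bound on the volume.

\emph{Step 2. In general there are distributions $H_r\to G$ with the same mean as $G$, such that $\Phi_F\le\Phi_{H_r}\le\Phi_G$, the pair $(F,H_r)$ is covered by Step 1, and}
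\[
W(F,H_r)\to W(F,G),\qquad W(H_r,G)\to0 .
\]

We use supporting lines, as in the construction of Chacon and Walsh \cite{cw}. Let $\ell_1,\ell_2,\dots$ be supporting lines of the convex function $\Phi_G$ at the positive rationals. The function $\max\{\Phi_F,\ell_1,\dots,\ell_r\}$ is convex and lies between $\Phi_F$ and $\Phi_G$. These two functions vanish on $(-\infty,0]$ and have the same asymptote at $+\infty$. So the maximum equals $\Phi_{H_r}$ for a distribution $H_r$ on $[0,\infty)$ with the same mean.

Each set $\{\ell_i>\Phi_F\}$ is an interval. Hence finitely many points divide the line into open intervals on each of which $\Phi_{H_r}$ is affine or equal to $\Phi_F$. The positive part of $dH_r-dF$ is carried by those points.

Since $\Phi_{H_r}\uparrow\Phi_G$, we have $H_r\to G$ weakly. Scheff\'e's lemma, applied to $1-H_r$, gives $\|H_r-G\|_1\to0$. For any $s>0$,
\[
M|H_r-G|(z)\le\max\Big\{\sup_{[z,z+s]}|H_r-G|,\ \ s^{-1}\|H_r-G\|_1\Big\}.
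\]
Letting $r\to\infty$ and then $s\to0$ shows that $M|H_r-G|(z)\to0$ at every continuity point $z$ of $G$. Thus $M(H_r-G)\to0$ and $M(F-H_r)\to M(F-G)$ almost everywhere. By Property 4, the first sequence is dominated by $1-G$, and the second by $1-H_r$, which converges in $L^1$. So the integrals converge too.

\emph{Step 3. Iteration.}
Fix $\epsilon>0$ and put $F^{(0)}=F$. Applying Step 2 to the pair $(F^{(i)},G)$, choose $F^{(i+1)}$ with $\|F^{(i+1)}-G\|_1\le2^{-i}$ and
\[
W(F^{(i)},F^{(i+1)})\le W(F^{(i)},G)+\epsilon2^{-i},\qquad W(F^{(i+1)},G)\le\epsilon2^{-i}.
\]
By Step 1, the gambler can pass from $F^{(i)}$ to $F^{(i+1)}$ in a fixed finite number of rounds, with volume at most $W(F^{(i)},F^{(i+1)})+\epsilon2^{-i}$. She plays these systems one after another. The total volume is at most $W(F,G)+6\epsilon$. Her wealth converges almost surely, and $F^{(i)}\to G$ weakly, so $X_\infty\sim G$.
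\end{proof}

\subsection{Two calculations}\label{sec:examples}

Put $U=\Phi_G-\Phi_F$. In a fair casino, $N(z)$ is the supremum of $(U(z)-U(w))^+/(w-z)$ over $w>z$, the steepest descent of a chord of $U$ starting from $z$.

For the passage from $x\in(0,1)$ to $\{0,1\}$, we have $U(z)=\min\{(1-x)z,\ x(1-z)\}$ on $[0,1]$, and $U=0$ afterward. The steepest chord ends at $w=1$, so
\[
V(0)=\int_0^x\frac{(1-x)z}{1-z}\,dz+x(1-x)=-(1-x)\ln(1-x).
\]
This is the value found in \cite{cckz}.

In Example~\ref{ex:uniform}, $U(z)=\frac14\min\{z,2-z\}^2$ on $[0,2]$, and $U=0$ afterward. For $z\in[1,2]$, convexity shows that $N(z)$ is minus the right derivative of $U$, namely $1-z/2$. For $z<1$, the steepest chord is tangent to $U$ at $w=2-y$, where $y\in[0,1]$ solves $z^2-y^2=2y(2-y-z)$. This gives $y=(1-\sqrt{1-z})^2$ and $N(z)=y/2$. Integrating, we obtain $V(0)=1/3$.

\begin{thebibliography}{10}

\bibitem{cckz}
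Cuff, Cover, Kumar, and Zhao. ``A Lattice of Gambles.'' arXiv:1208.4414, 2012.

\bibitem{strassen}
Strassen. ``The Existence of Probability Measures with Given Marginals.'' {\em Annals of Mathematical Statistics}, Vol. 36, No. 2, 1965.

\bibitem{ds}
Dubins and Savage. ``Inequalities for Stochastic Processes (How to Gamble If You Must).'' {\em Dover}, 1976.

\bibitem{gcs}
Grigorescu, Chen, and Shepp. ``Optimal Strategy for the Vardi Casino with Interest Payments.'' {\em Journal of Applied Probability}, Vol. 44, 2007.

\bibitem{hp}
Hobson and Pedersen. ``The Minimum Maximum of a Continuous Martingale with Given Initial and Terminal Laws.'' {\em Annals of Probability}, Vol. 30, No. 2, 2002.

\bibitem{perkins}
Perkins. ``The Cereteli--Davis Solution to the $H^1$-Embedding Problem and an Optimal Embedding in Brownian Motion.'' {\em Seminar on Stochastic Processes, 1985}, Birkh\"auser, 1986.

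\bibitem{hk}
Hobson and Klimmek. ``Model Independent Hedging Strategies for Variance Swaps.'' {\em Finance and Stochastics}, Vol. 16, 2012. arXiv:1104.4010.

\bibitem{mstw}
M\"uller, Scarsini, Tsetlin, and Winkler. ``Between First- and Second-Order Stochastic Dominance.'' {\em Management Science}, Vol. 63, 2017.

\bibitem{bs}
Barles and Souganidis. ``Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations.'' {\em Asymptotic Analysis}, Vol. 4, 1991.

\bibitem{cw}
Chacon and Walsh. ``One-Dimensional Potential Embedding.'' {\em S\'eminaire de Probabilit\'es X}, Lecture Notes in Mathematics, Vol. 511, 1976.

\end{thebibliography}
\end{document}
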